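# Geometric Means of E-values and the Limits of Merging Dependent P-values in Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that each of $n$ hypotheses is tested by $L$ analyses. The null p-values are independent within an analysis, while the dependence between analyses is arbitrary and unknown. We show that averaging e-values with fixed weights can then lose all of the available power. We give a procedure based on geometric means of e-values that controls the false discovery rate in finite samples. For fixed $L$ and independent, identically distributed p-value vectors, its randomized version attains the largest proportion of discoveries that any valid procedure can make with probability tending to one, at all but countably many levels. For reruns of a randomized test with exactly uniform null p-values, under an identifiability condition, the price of merging vanishes as $n,L\to\infty$. For weak signals in a two-group model, full power is possible once the signal can be detected from $\min(n,L)$ p-values, and this is necessary up to a factor $\log(2L)$. In the sparse Gaussian model we find the exact discovery boundary.

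*Keywords:* Arbitrary dependence; Discovery boundary; E-values; False discovery rate; Merging p-values

## 1 Introduction

Large studies often test the same hypotheses more than once, by using several test statistics or by rerunning a randomized test. If the null p-values within an analysis are independent, its false discovery rate (FDR) can be controlled by the Benjamini-Hochberg (BH) procedure [Benjamini and Hochberg, 1995], Storey's procedure [Storey et al., 2004] or the Barber-Candès (BC) procedure [Barber and Candès, 2015]. Combining the analyses is harder, because they share data and their joint distribution is rarely known.

For one hypothesis, merging under arbitrary dependence is well understood, see, e.g., Rüschendorf [1982] and Vovk et al. [2022]. For e-values, the only admissible rules are weighted averages of the inputs and the constant one [Vovk and Wang, 2021, Wang, 2025]. Multiple testing has followed the same route. Ren and Barber [2024] averaged e-values across knockoff runs. Li and Zhang [2025] wrote the BH, Storey and BC procedures and their flexible versions as e-BH procedures [Wang and Ramdas, 2022], and proposed to combine analyses by averaging the resulting e-values. This leaves open how much power a combination can have, and whether averaging attains it.

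We address both questions for analyses that output p-values. Arithmetic averaging discards the independence within each analysis. Geometric averaging keeps one consequence of it, a bound on the expected product of the null e-values. That bound gives a procedure with finite-sample FDR control (Theorem 1), and we prove the following results on power.

- Let $L$ be fixed and the p-value vectors be independent and identically distributed (i.i.d.). The largest proportion of discoveries attainable with probability tending to one solves a transport problem. Our randomized procedure attains it without knowing the distribution, at all but countably many levels (Theorem 2).
- Let the analyses be reruns of one randomized test with exactly uniform null p-values. Under an identifiability condition, as $n,L\to\infty$, our procedure matches an oracle that sees the underlying statistics and knows their null distribution (Theorem 3).
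- Let the signals be weak, and let the analyses be independent given the truth, although the analyst may not assume so. Averaging with fixed weights is then powerless, while the attainable power is governed by $\min(n,L)$, up to a logarithm (Theorem 4). For sparse Gaussian signals we obtain the exact boundary (Theorem 5).

Section C credits the tools we use and states the limitations of the results.

## 2 Preliminaries

### 2.1 False discovery rate with several analyses

Let $\theta_i=0$ if the $i$th hypothesis is null and $\theta_i=1$ otherwise, and put $\mathcal H_0=\{i:\theta_i=0\}$. Analysis $l$ gives the p-value $p_i^l$ to hypothesis $i$. We view the data as a matrix with rows $x_i=(p_i^1,\dots,p_i^L)$ and one column per analysis. A procedure, possibly randomized, outputs a rejection set $\mathcal R$, and

$$\mathrm{FDR}=\mathbb E[\mathrm{FDP}],\qquad \mathrm{FDP}=\frac{|\mathcal R\cap\mathcal H_0|}{1\vee|\mathcal R|}.$$

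**Assumption 1.** For each $l$, the p-values $\{p_i^l:i\in\mathcal H_0\}$ are mutually independent and super-uniform, that is, $\Pr(p_i^l\le t)\le t$ for $t\in[0,1]$.

**Assumption 2.** Assumption 1 holds, and every null p-value is uniform on $[0,1]$.

Neither assumption restricts the dependence between columns, or between null and non-null p-values. Fix $\alpha\in(0,1)$. A procedure is *valid* under an assumption if $\mathrm{FDR}\le\alpha$ for every $\mathcal H_0$ and every distribution satisfying that assumption. Validity under Assumption 1 implies validity under Assumption 2.

We write $\nu(\phi)=\int\phi\,d\nu$ for a measure $\nu$, $\int s=\int_0^1s(p)\,dp$, and $y_+=y\vee0$.

### 2.2 E-values and averaging procedures

Suppose that $e_1,\dots,e_n\ge0$ satisfy

$$\sum_{i\in\mathcal H_0}\mathbb E[e_i]\le n.\tag{1}$$

The e-BH procedure finds the largest $k$ for which $k$ of the $e_i$ are at least $n/(\alpha k)$, and rejects those hypotheses. It controls the FDR under any dependence [Wang and Ramdas, 2022], since

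$$\frac{\mathbb 1\{i\in\mathcal R\}}{1\vee|\mathcal R|}\le\frac{\alpha e_i}{n}.\tag{2}$$

An *averaging procedure* applies e-BH to $e_i=\sum_lw_{l,i}e_i^l$, with fixed non-negative weights satisfying $\sum_l\max_iw_{l,i}\le1$. Here $(e_1^l,\dots,e_n^l)$ is any function of column $l$ that satisfies (1) whenever the entries of that column are independent and the null ones are uniform. This is the construction in Proposition 5 of Li and Zhang [2025]. It covers the e-values of the BH, Storey and BC procedures.

## 3 The geometric mean procedure

### 3.1 A product condition for e-values

We replace (1) by

$$\mathbb E\Big[\prod_{i\in\mathcal H_0}e_i\Big]\le1.\tag{3}$$

**Proposition 1.** *If each of $L$ non-negative vectors $(e_1^l,\dots,e_n^l)$ satisfies (3), then so do the geometric means $\prod_l(e_i^l)^{1/L}$, whatever the dependence between the vectors.*

*Proof.* We have $\prod_{i\in\mathcal H_0}\prod_l(e_i^l)^{1/L}\le L^{-1}\sum_l\prod_{i\in\mathcal H_0}e_i^l$. Take expectations. □

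Arithmetic means do not preserve (3). If $B_1,B_2$ are independent fair Bernoulli variables, both $(2B_1,2B_2)$ and $(2B_2,2B_1)$ satisfy (3), but their average has expected product $3/2$.

A *score* is a bounded measurable function $s$ on $[0,1]$ with $\int s=0$. When working under Assumption 1, we also require $s$ to be non-increasing. A *candidate* is a vector of scores $\mathbf s=(s_1,\dots,s_L)$. Define

$$G_i(\mathbf s)=\prod_{l=1}^L\left[\frac{\exp\{s_l(p_i^l)\}}{\int\exp(s_l)}\right]^{1/L},\qquad h_{\mathbf s}(x_i)=\frac1L\sum_{l=1}^Ls_l(p_i^l).$$

For each $l$, the bracketed terms with $i\in\mathcal H_0$ are independent and have mean at most one. Hence the $G_i(\mathbf s)$ satisfy (3).

### 3.2 The rejection rule

Fix in advance a list of candidates $\mathbf s^{(1)},\dots,\mathbf s^{(J)}$ and a constant $c>0$. Put $b=c+\log J$ and $\kappa=1+\exp(-c-1)/c$. For example, $\kappa<1.007$ when $c=3$. For $\delta\in[0,1]^n$, write $|\delta|=\sum_i\delta_i$ and estimate the number of false discoveries by

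$$m(\delta)=\kappa\min_{j\le J}\ \inf_{\lambda>0}\ \frac1\lambda\Big[b+\sum_{i=1}^n\big\{\lambda\delta_i-\log G_i(\mathbf s^{(j)})\big\}_+\Big].\tag{4}$$

Call $\delta$ *feasible* if $m(\delta)\le\alpha|\delta|$. The zero vector is always feasible.

The *geometric mean (GM) procedure* chooses a feasible $\delta\in\{0,1\}^n$ with the largest $|\delta|$ and rejects $\{i:\delta_i=1\}$.

The *randomized GM procedure* chooses a feasible $\delta\in[0,1]^n$ for which $|\delta|$ is the largest possible integer. It draws an independent uniform variable $U$ and rejects hypothesis $i$ if $[\sum_{k<i}\delta_k,\sum_{k\le i}\delta_k)$ meets $U+\mathbb Z$. Thus $|\mathcal R|=|\delta|$, and $i$ is rejected with probability $\delta_i$.

Ties are broken by any measurable rule. For each candidate and each total $k$, the GM procedure only needs to check the $k$ largest $G_i$. The randomized version solves a linear program in $(\delta,1/\lambda)$.

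**Theorem 1.** *Under either assumption, with the corresponding class of scores,*

$$\mathbb E\left[\sup_{\delta\ne0}\frac{\sum_{i\in\mathcal H_0}\delta_i}{m(\delta)}\right]\le1.\tag{5}$$

*Consequently, both GM procedures control the FDR at level $\alpha$ for every $n$ and $L$. Moreover, with probability at least $1-\exp(-c)$, we have $\sum_{i\in\mathcal H_0}\delta_i\le m(\delta)/\kappa$ for all $\delta$.*

*Proof.* See Section A.1. □

### 3.3 Connection with the BH, Storey, BC and e-BH procedures

The following bound identifies the leading term of (4).

**Proposition 2.** *Suppose the list contains $\lambda\mathbf s$, where $\lambda>0$ and $\lambda\|s_l\|_\infty\le1$ for all $l$. Then, for every $\delta$,*

$$\frac{m(\delta)}\kappa\le\sum_{i=1}^n\{\delta_i-h_{\mathbf s}(x_i)\}_++\frac b\lambda+\frac{n\lambda}L\sum_{l=1}^L\int s_l^2.\tag{6}$$

*Proof.* See Section B.1. □

For $L=1$ and $\delta_i=\mathbb 1\{p_i\le t\}$, the leading term recovers the familiar estimates in the unified form of Li and Zhang [2025], apart from their "+1" corrections.

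| Method | Score $s(p)$ | Leading term of (6) |
|---|---|---|
| BH | $\mathbb 1\{p\le t\}-t$ | $nt$ |
| Storey, cutoff $u\ge t$ | $\mathbb 1\{p\le t\}-t\mathbb 1\{p>u\}/(1-u)$ | $t\sum_i\mathbb 1\{p_i>u\}/(1-u)$ |
| BC | $\mathbb 1\{p\le t\}-\mathbb 1\{p\ge1-t\}$ | $\sum_i\mathbb 1\{p_i\ge1-t\}$ |

Table 1: Scores that give the classical estimates of the number of false discoveries.

To see what changes for $L>1$, let $\bar e_i=L^{-1}\sum_lv(p_i^l)$, where $v\ge0$ is bounded and non-increasing with $\int v=1$. For the set $\{i:\bar e_i\ge u\}$ with $u>1$, e-BH estimates the number of false discoveries by $n/u$. With $s_l=(v-1)/(u-1)$, the leading term of (6) is

$$\frac1{u-1}\sum_{i=1}^n(1-\bar e_i)_+.$$

If the fluctuations of the null e-values cancel across analyses, this quantity is much smaller than $n/u$. The cancellation is read from the data and need not be assumed.

## 4 Optimality of the GM procedure

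### 4.1 A fixed number of analyses

Let the rows be i.i.d. with law $P$ on $[0,1]^L$, as in a two-group model after averaging over $\theta$. Call a measure $\nu\le P$ a *null component* if each of its $L$ marginals is a multiple of a super-uniform law (under Assumption 1) or of the uniform law (under Assumption 2). For measurable $\phi:[0,1]^L\to[0,1]$, define

$$\Gamma_P(\phi)=\sup\{\nu(\phi):\nu\text{ is a null component}\},\qquad d_P(\alpha)=\sup\{P(\phi):\Gamma_P(\phi)\le\alpha P(\phi)\}.$$

The first quantity is the value of a transport problem with the capacity constraint $\nu\le P$. Its dual is the population version of the leading term in (6).

**Proposition 3.** *We have $\Gamma_P(\phi)=\inf_{\mathbf s}P\{(\phi-h_{\mathbf s})_+\}$, where the infimum is over candidates with continuous scores.*

*Proof.* See Section B.2. □

Let $\mathcal S$ be a countable set of continuous scores that is dense among them in the supremum norm. Enumerate $\mathcal S^L$ as $\mathbf t^{(1)},\mathbf t^{(2)},\dots$. The *default tuning* uses $c=\log n$ and the list $\{n^{-1/2}\mathbf t^{(j)}:j\le n\}$. It does not depend on $P$.

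**Theorem 2.** *Fix $L$, one of the two assumptions, and $d>0$. Let the rows be i.i.d. with an arbitrary law $P$, and let $n\to\infty$.*

*(i) If a sequence of valid procedures has $\Pr(|\mathcal R|\ge dn)\to1$, then $d\le d_P(\alpha)$. This holds even if FDR control is required only for independent rows.*

*(ii) If $d<d_P(\alpha')$ for some $\alpha'<\alpha$, the randomized GM procedure with the default tuning has $\Pr(|\mathcal R|\ge dn)\to1$.*

*Proof.* See Section A.2. □

Since $d_P$ is non-decreasing, the two parts match at all but countably many $\alpha$. At those levels, neither knowing $P$ nor assuming independent rows would increase the attainable proportion of discoveries.

### 4.2 Reruns of a randomized test

Suppose that hypothesis $i$ has an underlying statistic $Z_i$, and that the $Z_i$ are i.i.d. with a fixed non-atomic law $\Pi$. Given these statistics, the $p_i^l$ are independent with laws $K(Z_i,\cdot)$ for a fixed Markov kernel $K$. The null law $Q_0$ of $Z_i$ makes $Q_0K$ uniform. The analyst sees only the p-values and knows none of this structure.

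An oracle that sees the $Z_i$ and knows $Q_0$ has no merging problem. Put $\bar\pi_0=\max\{a\ge 0:aQ_0\le\Pi\}$ and

$$d_{\rm or}(\alpha)=\sup\{\Pi(\phi):0\le\phi\le1,\ \bar\pi_0Q_0(\phi)\le\alpha\Pi(\phi)\}.$$

We use the following identifiability condition:

$$\text{if }0\le\nu\le\Pi\text{ and }\nu K\text{ is a multiple of the uniform law, then }\nu\text{ is a multiple of }Q_0.\tag{7}$$

Enumerate the set $\mathcal S$ for Assumption 2 as $t_1,t_2,\dots$. The *symmetric tuning* uses $c=\log n$ and the list $\{n^{-1/2}(t_j,\dots,t_j):j\le n\}$.

**Theorem 3.** *In this model, let $d>0$, $n\to\infty$, and $L\to\infty$ at any rate.*

*(i) Suppose that procedures based on the $Z_i$ control the FDR whenever the $Z_i$ are independent with null law $Q_0$. If $\Pr(|\mathcal R|\ge dn)\to1$, then $d\le d_{\rm or}(\alpha)$.*

*(ii) Suppose that (7) holds and $d<d_{\rm or}(\alpha')$ for some $\alpha'<\alpha$. Then the non-randomized GM procedure with the symmetric tuning, which is valid under Assumption 2, has $\Pr(|\mathcal R|\ge dn)\to1$.*

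*Proof.* See Section A.3. □

**Example 1.** Let $Q_0=N(0,1)$ and $p_i^l=1-\Phi(\rho Z_i+\sqrt{1-\rho^2}\,W_i^l)$, where the $W_i^l$ are independent standard normal and $0<\rho<1$. This is the Gaussian model for testing on a random fraction $\rho^2$ of a sample. If $\nu K$ is $a$ times the uniform law, the characteristic function of $\nu$ satisfies $\hat\nu(\rho t)=a\exp(-\rho^2t^2/2)$, so (7) holds. The full-sample proportion of discoveries is therefore recovered for every fixed $\rho$, however small.

## 5 Weak signals

### 5.1 Detection and discovery

Let the $\theta_i$ be i.i.d. Bernoulli$(\epsilon)$. Given $\theta$, let all the $p_i^l$ be independent, uniform if $\theta_i=0$, and with a non-increasing density $f$ if $\theta_i=1$. The quantities $L$, $\epsilon$ and $f$ may depend on $n$. This *two-group model* is used only to evaluate power. Procedures must remain valid under arbitrary dependence between columns.

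A sequence of procedures has *full power* if the fraction of non-nulls that it rejects tends to one in probability. It is *powerless* if

$$\limsup_{n\to\infty}\Pr(|\mathcal R|\ge an\epsilon)\le\alpha\quad\text{for every }a>0.$$

The bound $\alpha$ is attained by the valid rule that ignores the data and rejects everything with probability $\alpha$.

Let $D=\epsilon^2\int(f-1)^2$ be the chi-squared divergence of the marginal law of one p-value from the uniform law.

**Theorem 4.** *In the two-group model, suppose that $\epsilon\|f\|_\infty\log(2L)\to0$.*

*(i) Every sequence of averaging procedures is powerless.*

*(ii) If $\min(n,L)D\to\infty$, the GM procedure with $c=\log(nD)$ and the single candidate $s_1=\dots=s_L=\epsilon(f-1)/\sqrt{nD}$ has full power. It is valid under Assumption 1.*

*(iii) If $\min\{n\log(2L),L\}D\to0$, every sequence of procedures valid under Assumption 2 is powerless.*

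*Proof.* See Section A.4. □

In this regime, $N$ independent draws from the marginal law can be consistently distinguished from uniform draws exactly when $ND\to\infty$. Up to the logarithm, the signals can thus be *identified* when their *presence* can be detected from $\min(n,L)$ p-values.

**Example 2.** Let $L=n$, $\epsilon=n^{-1/4}$ and $f(p)=1+n^{-1/8}(1-2p)$. The non-null density converges uniformly to the null density, and averaging is powerless. Since $nD=n^{1/4}/3$, the GM procedure finds almost every signal.

### 5.2 The sparse Gaussian model

Fix $0<\beta<1$ and $\gamma,r>0$. In the two-group model, let $\epsilon=n^{-\beta}$ and $L=\lceil n^\gamma\rceil$. Let $f$ be the density of $1-\Phi(Y)$ for $Y\sim N(\sqrt{2r\log n},1)$. For a single analysis, the discovery boundary is $r=\beta$ [Arias-Castro and Chen, 2017]. Define

$$r_{\rm A}=\big(\sqrt{\beta+\gamma}-\sqrt\gamma\big)^2,\qquad r^*=\min\left\{\Big(\beta-\frac{\min(\gamma,1)}2\Big)_+,\ r_{\rm A}\right\}.$$

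The *combined procedure* rejects the union of the outputs of two procedures, each run at level $\alpha/2$:

1. The GM procedure with $c=\log n$ and the candidates $(s_t,\dots,s_t)$, where $s_t(p)=(\mathbb 1\{p\le t\}-t)/\sqrt{nt}$ and $t\in\{2^{-j}:1\le j\le\log_2n\}$.
2. The e-BH procedure with $e_i=L^{-1}\sum_lv(p_i^l)$, where $v(p)=2/\{p(2-\log p)^2\}$.

It uses neither $\beta$ nor $r$.

**Theorem 5.** *In the sparse Gaussian model, the following hold.*

*(i) If $r<r^*$, every sequence of procedures valid under Assumption 2 is powerless.*

*(ii) The combined procedure is valid under Assumption 1, and it has full power if $r>r^*$.*

*(iii) If $r<r_{\rm A}$, every sequence of averaging procedures is powerless. If $r>r_{\rm A}$, the averaging procedure in item 2 has full power.*

*Proof.* See Section A.5. □

For $\gamma\le1$, the optimal boundary lies strictly below that of averaging exactly when $\beta<9\gamma/16$. When $\beta\le\min(\gamma,1)/2$, every $r>0$ suffices, whereas $r_{\rm A}$ is always positive.

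# Appendices

## A Proofs of the main results

The proofs use three auxiliary results, which are established in Section B.

**Proposition A.1.** *Let $\Pi$ be a probability measure, $\phi$ a bounded measurable function, and $\mathcal C$ a convex cone of bounded measurable functions containing zero. Then*

$$\inf_{h\in\mathcal C}\Pi\{(\phi-h)_+\}=\sup\{\nu(\phi):0\le\nu\le\Pi,\ \nu(h)\le0\text{ for all }h\in\mathcal C\}.$$

**Proposition A.2.** *In the two-group model, suppose that $c\to\infty$ and that the list contains $(s,\dots,s)$ with $\|s\|_\infty\le1$ and $a=\int sf>0$. The GM procedure has full power if*

$$\frac{b+n\int s^2}{n\epsilon a}\to0\qquad\text{and}\qquad\frac{\int s^2(1+\epsilon f)}{L\epsilon^2a^2}\to0.\tag{A.1}$$

**Proposition A.3.** *In the two-group model, let $M=M_n\ge1$ and $\tau=\int f\mathbb 1\{f>M\}$. Suppose that $\epsilon M\to0$ and $L\tau\to0$. Then every sequence of averaging procedures is powerless. Put*

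$$z=\frac{f\mathbb 1\{f\le M\}}{1-\tau}-1,\qquad\tilde D=\epsilon^2\int z^2.$$

*If in addition (a) $L\tilde D\to0$ or (b) $(n\tilde D+\epsilon M)\log(2L)\to0$, then every sequence of procedures valid under Assumption 2 is powerless.*

### A.1 Proof of Theorem 1

Write $\ell_{ij}=\log G_i(\mathbf s^{(j)})$ and $\xi=\max_j\sum_{i\in\mathcal H_0}\ell_{ij}-\log J$. By (3), $\mathbb E[\exp\xi]\le1$. For all $j$, $\lambda$ and $\delta$,

$$\lambda\sum_{i\in\mathcal H_0}\delta_i\le\xi+\log J+\sum_{i=1}^n(\lambda\delta_i-\ell_{ij})_+\le\Big(1\vee\frac\xi c\Big)\Big[b+\sum_{i=1}^n(\lambda\delta_i-\ell_{ij})_+\Big].$$

Therefore $\sum_{i\in\mathcal H_0}\delta_i\le(1\vee\xi/c)\,m(\delta)/\kappa$ for all $\delta$. Markov's inequality gives $\Pr(\xi>c)\le\exp(-c)$, which proves the last claim. Since $y_+\le\exp(y-1)$,

$$\mathbb E\Big[1\vee\frac\xi c\Big]=1+\frac{\mathbb E[(\xi-c)_+]}c\le\kappa,$$

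and (5) follows.

For either procedure, when the chosen $\delta$ is non-zero, the conditional expectation of the FDP given the data is $\sum_{i\in\mathcal H_0}\delta_i/|\delta|$. By feasibility, this is at most $\alpha\sum_{i\in\mathcal H_0}\delta_i/m(\delta)$. Hence (5) gives $\mathrm{FDR}\le\alpha$. □

### A.2 Proof of Theorem 2

(i) Define

$$\phi_n(x)=d\sum_{i=1}^n\mathbb E\left[\frac{\mathbb 1\{i\in\mathcal R,\ |\mathcal R|\ge dn\}}{1\vee|\mathcal R|}\,\middle|\,x_i=x\right].$$

Then $0\le\phi_n\le1$ and $P(\phi_n)=d\Pr(|\mathcal R|\ge dn)\to d$.

Let $\nu$ be a null component and $u=d\nu/dP$. Given the data and $\mathcal R$, declare each hypothesis $i$ null independently with probability $u(x_i)$. Conditionally on these labels, the rows are independent and the null rows have law proportional to $\nu$. The chosen assumption therefore holds. Averaging over the labels gives

$$\alpha\ge\sum_{i=1}^n\mathbb E\left[\frac{u(x_i)\mathbb 1\{i\in\mathcal R\}}{1\vee|\mathcal R|}\right]\ge\frac{\nu(\phi_n)}d.$$

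Let $\phi$ be a weak subsequential limit of $\phi_n$ in $L^2(P)$. Then $0\le\phi\le1$ and $P(\phi)=d$. Since each $u$ is bounded, $\nu(\phi)\le\alpha d$ for every null component. Thus $d\le d_P(\alpha)$.

(ii) Choose $\phi$ with $P(\phi)>d$ and $\Gamma_P(\phi)\le\alpha'P(\phi)$. By Proposition 3 and the density of $\mathcal S$, some $\mathbf t\in\mathcal S^L$ satisfies $P\{(\phi-h_{\mathbf t})_+\}<\alpha P(\phi)$.

Choose $0\le\delta_i\le\phi(x_i)$ with $|\delta|=\lfloor\sum_i\phi(x_i)\rfloor$. For large $n$, Proposition 2 applies with $\lambda=n^{-1/2}$ and $b=2\log n$, so

$$m(\delta)/\kappa\le\sum_{i=1}^n\{\phi(x_i)-h_{\mathbf t}(x_i)\}_++O(\sqrt n\log n).$$

We have $\kappa\to1$. By the law of large numbers, with probability tending to one $\delta$ is feasible and $|\delta|\ge dn$. On that event, the procedure rejects at least $dn$ hypotheses. □

### A.3 Proof of Theorem 3

For (i), repeat the proof of Theorem 2(i) with $Z_i$ in place of $x_i$, $\Pi$ in place of $P$, and the single measure $\nu=\bar\pi_0Q_0$.

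For (ii), choose $\phi$ with $\Pi(\phi)>d$ and $\bar\pi_0Q_0(\phi)\le\alpha'\Pi(\phi)$. By Lyapunov's convexity theorem, a $[0,1]$-valued function has the same integrals as some indicator under any finite collection of finite non-atomic measures. Applying this to $\Pi$ and $\bar\pi_0Q_0$, we may take $\phi=\mathbb 1_A$.

Write $Ks(y)=\int s(p)K(y,dp)$. Apply Proposition A.1 to the linear space of functions $Ks$, where $s$ is continuous and $\int s=0$. The constraint on $\nu$ says that $\nu K$ is a multiple of the uniform law. By (7), the supremum equals $\bar\pi_0Q_0(A)$. Hence some $t\in\mathcal S$ satisfies

$$\Pi\{(\mathbb 1_A-Kt)_+\}<\alpha\Pi(A).$$

Let $\mathbf t=(t,\dots,t)$. Conditional independence gives $\mathbb E|h_{\mathbf t}(x_i)-Kt(Z_i)|\le\|t\|_\infty/\sqrt L$. For $\delta_i=\mathbb 1_A(Z_i)$, Proposition 2 and the law of large numbers now give

$$m(\delta)/n\le\Pi\{(\mathbb 1_A-Kt)_+\}+o_P(1),\qquad|\delta|/n=\Pi(A)+o_P(1).$$

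With probability tending to one, $\delta$ is feasible and $|\delta|\ge dn$. The GM procedure maximizes over all of $\{0,1\}^n$, so it then rejects at least $dn$ hypotheses. □

### A.4 Proof of Theorem 4

Apply Proposition A.3 with $M=\|f\|_\infty$, so that $\tau=0$ and $\tilde D=D$. This proves (i). It also proves (iii), after splitting the sequence according to which of $L$ and $n\log(2L)$ is smaller.

For (ii), the score is non-increasing, and for large $n$ we have $\|s\|_\infty\le1$ and $\epsilon f\le1$. Also $\int s^2=1/n$ and $\epsilon a=\sqrt{D/n}$. The two ratios in (A.1) are at most $\{\log(nD)+1\}/\sqrt{nD}$ and $2/(LD)$. Both tend to zero, so Proposition A.2 applies. □

### A.5 Proof of Theorem 5

Put $\gamma'=\min(\gamma,1)$ and let $F$ be the distribution function of $f$. For fixed $q>0$, Gaussian tail bounds give

$$F(n^{-q+o(1)})=n^{-(\sqrt q-\sqrt r)_+^2+o(1)}.\tag{A.2}$$

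*Impossibility.* The inequality $r<r_{\rm A}$ is equivalent to $r+2\sqrt{r\gamma}<\beta$. Choose $\beta'$ strictly between these two numbers and set $M=n^{\beta'}$. For a non-null p-value, $\log f(p)\sim N(r\log n,2r\log n)$. Therefore

$$\tau\le n^{-(\beta'-r)^2/(4r)},\qquad\frac{(\beta'-r)^2}{4r}>\gamma.$$

Thus $L\tau\to0$ and $\epsilon M\log(2L)\to0$. Proposition A.3 gives the first claim of (iii).

Since $\int f^2=n^{2r}$, we have $\tilde D=O(n^{2r-2\beta})$. If $r<r^*$, then $r<r_{\rm A}$ and $2r-2\beta<-\gamma'$. Condition (a) of Proposition A.3 then holds for $\gamma\le1$, and condition (b) holds for $\gamma>1$. This proves (i).

*Validity.* The function $v$ is non-increasing with $\int v=1$, so the $e_i$ satisfy (1). The scores $s_t$ are also non-increasing. The FDP of a union is at most the sum of the two FDPs, so the combined procedure is valid under Assumption 1.

*Power when $r>r_{\rm A}$.* Choose $q>\beta+\gamma$ with $(\sqrt q-\sqrt r)_+^2<\gamma$. By (A.2), $LF(n^{-q})\to\infty$. Hence $(1-o_P(1))n\epsilon$ non-null rows contain an entry of size at most $n^{-q}$. For these rows, $e_i\ge n^{q-\gamma-o(1)}$, which is of larger order than $1/\epsilon$. With probability tending to one, e-BH rejects all of them. This completes (iii).

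*Power when $r^*<r\le r_{\rm A}$.* In this case

$$(\beta-\gamma'/2)_+<r\le r_{\rm A}\le\big(\sqrt{\beta+\gamma'}-\sqrt{\gamma'}\big)^2.$$

Expanding the square gives $\beta<9\gamma'/16$. We can therefore choose $r'$ with $(\beta-\gamma'/2)_+<r'<\min(r,\gamma'/8)$.

The list contains a threshold $t$ within a factor two of $n^{-4r'}$. By (A.2), $F(t)\ge n^{-r'+o(1)}$, so $t=o(F(t))$. For $s=s_t$,

$$\|s\|_\infty\le1,\qquad\int s^2\le\frac1n,\qquad a=\frac{F(t)-t}{\sqrt{nt}},\qquad\int s^2(1+\epsilon f)\le\frac{2t+\epsilon F(t)}{nt}.$$

Since $b=O(\log n)$, the two ratios in (A.1) are at most

$$n^{\beta-r'-1/2+o(1)}\qquad\text{and}\qquad n^{2\beta-2r'-\gamma+o(1)}+n^{\beta+r'-\gamma+o(1)}.$$

Both tend to zero, because $r'>\beta-\gamma'/2$ and $\beta+r'<\gamma'$. Proposition A.2 completes the proof of (ii). □

## B Additional proofs

### B.1 Proof of Proposition 2

Jensen's inequality and the bound $\exp(y)\le1+y+y^2$ for $|y|\le1$ give

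$$0\le\log\int\exp(\lambda s_l)\le\lambda^2\int s_l^2.$$

Hence $\log G_i(\lambda\mathbf s)\ge\lambda h_{\mathbf s}(x_i)-\lambda^2L^{-1}\sum_l\int s_l^2$. Substitute this into (4) with the same $\lambda$. □

### B.2 Proofs of Propositions A.1 and 3

The set $\mathcal U=\{u:0\le u\le1\}$ is convex and weakly compact in $L^2(\Pi)$. The map $(u,h)\mapsto\Pi\{u(\phi-h)\}$ is affine and weakly continuous in each argument. For such a map on two convex sets, one of them compact, the minimax theorem of Sion [1958] gives

$$\inf_{h\in\mathcal C}\max_{u\in\mathcal U}\Pi\{u(\phi-h)\}=\max_{u\in\mathcal U}\inf_{h\in\mathcal C}\Pi\{u(\phi-h)\}.$$

On the left, the maximum is $\Pi\{(\phi-h)_+\}$. On the right, the infimum is $\Pi(u\phi)$ if $\Pi(uh)\le0$ for all $h\in\mathcal C$, and is $-\infty$ otherwise. Setting $d\nu=u\,d\Pi$ proves Proposition A.1.

For Proposition 3, take $\Pi=P$ and $\mathcal C=\{h_{\mathbf s}:\mathbf s\text{ has continuous scores}\}$. The constraint says that every marginal $\nu_l$ satisfies $\nu_l(g)\le\nu(1)\int g$ for all continuous $g$ under Assumption 2, or for all continuous non-increasing $g$ under Assumption 1.

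In the first case, using both $g$ and $-g$ shows that this is equivalent to $\nu_l$ being a multiple of the uniform law. In the second case, approximating $\mathbb 1_{[0,t]}$ from above gives $\nu_l([0,t])\le\nu(1)t$, and the converse follows from stochastic ordering. The measures satisfying the constraint are therefore exactly the null components. □

### B.3 Proof of Proposition A.2

Since $a\le1$ and $b\to\infty$, (A.1) implies $n\epsilon\to\infty$. Thus $n_1=|\theta|$ satisfies $n_1/(n\epsilon)\to1$ in probability.

Put $h_i=L^{-1}\sum_ls(p_i^l)$. Then $\mathbb E[h_i\mid\theta_i]=a\theta_i$ and $\mathbb E[(h_i-a\theta_i)^2]\le L^{-1}\int s^2(1+\epsilon f)$. Proposition 2, with $\lambda=a$ and scores $s/a$, yields

$$\mathbb E\Big[\frac{m(\theta)}\kappa\Big]\le\frac na\Big\{\frac1L\int s^2(1+\epsilon f)\Big\}^{1/2}+\frac{b+n\int s^2}a=o(n\epsilon).$$

So $\zeta=m(\theta)/(\kappa n_1)$ tends to zero in probability.

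Let $\alpha_0=\alpha/\kappa$, which tends to $\alpha$. Changing one coordinate of $\delta$ from zero to one increases $m(\delta)/\kappa$ by at most one. A set of size $k$ containing all the non-nulls thus has $m/\kappa\le k-(1-\zeta)n_1$. It is feasible whenever $(1-\alpha_0)k\le(1-\zeta)n_1$. On the event $\zeta\le\alpha_0$, the procedure therefore either rejects everything or has

$$|\mathcal R|\ge\left\lfloor\frac{(1-\zeta)n_1}{1-\alpha_0}\right\rfloor.$$

Apply Theorem 1 conditionally on $\theta$. With probability at least $1-\exp(-c)$, at most $\alpha_0|\mathcal R|$ rejections are false. In either case, at least $(1-\zeta)n_1-1$ non-nulls are then rejected. □

### B.4 Proof of Proposition A.3

For large $n$ we have $\epsilon,\tau\le1/2$, $\int z=0$ and $\|z\|_\infty\le2M$. Let $B$ be the set of non-null rows having an entry with $f(p_i^l)>M$. Then $\mathbb E|B|\le n\epsilon L\tau$. Put

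$$T=\frac{|\mathcal R\setminus B|}{1\vee|\mathcal R|}.$$

For $a>0$, we have $\mathbb 1\{|\mathcal R|\ge an\epsilon\}\le T+|B|/(an\epsilon)$. It therefore suffices to prove $\limsup\mathbb E[T]\le\alpha$.

A row is non-null and outside $B$ with probability $\epsilon'=\epsilon(1-\tau)^L$. Given this event, its entries are independent with density $1+z$.

*Averaging procedures.* Given column $l$, the odds that $\theta_i=1$ are $\epsilon f(p_i^l)/(1-\epsilon)$. By (1),

$$\mathbb E\sum_{i\notin B}e_i^l\le\mathbb E\sum_i\big[1-\theta_i+\theta_i\mathbb 1\{f(p_i^l)\le M\}\big]e_i^l\le(1+2\epsilon M)\,\mathbb E\sum_i(1-\theta_i)e_i^l\le(1+2\epsilon M)n.$$

The condition on the weights and (2) give $\mathbb E[T]\le\alpha(1+2\epsilon M)\to\alpha$.

*Case (a).* We relabel the rows so that nearly all rows outside $B$ become null. If $z=0$ almost everywhere, declaring all of them null satisfies Assumption 2 and gives $\mathbb E[T]\le\alpha$. Otherwise, with $\mathrm i$ the imaginary unit, put

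$$t=\frac1{\max\{2M,(2L\int z^2)^{1/2}\}},\qquad w=\sqrt{1-t^2z^2}+\mathrm i\,tz,\qquad\Psi(x)=\operatorname{Im}\prod_{l=1}^Lw(x^l).$$

Since $|w|=1$, we have $|\Psi|\le1$. The number $\omega=\int w$ is real, and

$$\omega\ge1-t^2\int z^2\ge1-\frac1{2L}.$$

Hence $\omega^{L-1}\ge1/2$. Integrating $\Psi$ over all coordinates except the $l$th gives $t\omega^{L-1}z(x^l)$. Set

$$\varrho=\frac{\epsilon'}{(1-\epsilon)t\omega^{L-1}}\le4\max\{2\epsilon M,(2L\tilde D)^{1/2}\}\to0.$$

Assign new labels independently across rows:

- A row in $B$ is declared non-null.
- A row outside $B$ with $\theta_i=1$ is declared null.
- A row with $\theta_i=0$ is declared null with probability $1-\varrho\{1+\Psi(x_i)\}$, which lies in $[1-2\varrho,1]$.

The sub-probability law of a row declared null has $l$th marginal density

$$(1-\epsilon)(1-\varrho-\varrho t\omega^{L-1}z)+\epsilon'(1+z)=(1-\epsilon)(1-\varrho)+\epsilon',$$

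which is constant. Given the new labels, the rows are independent and Assumption 2 holds. The marginal law of the data has not changed, and every row outside $B$ is declared null with conditional probability at least $1-2\varrho$. Validity gives $(1-2\varrho)\mathbb E[T]\le\alpha$.

*Case (b).* Condition on $B$ and let $S$ be its complement. The rows in $S$ are i.i.d. and independent of the rows in $B$. Restricted to $S$, column $l$ has density

$$\Lambda_l=\prod_{i\in S}\{1+\epsilon''z(p_i^l)\},\qquad\epsilon''=\frac{\epsilon'}{1-\epsilon+\epsilon'}\le\epsilon.$$

Fix $\eta\in(0,1/2)$ and let $q=2\eta^{-1}\log(L/\eta)$. By (b), for large $n$,

$$(q+1)\epsilon\|z\|_\infty\le1\qquad\text{and}\qquad n(q+1)^2\tilde D\le q\eta/2.$$

Using $1+y\le\exp(y)$, and then $\exp(y)\le1+y+y^2$ for $|y|\le1$, we get

$$\mathbb E[\Lambda_l^q\mid B]=\Big\{\int(1+\epsilon''z)^{q+1}\Big\}^{|S|}\le\exp\{n(q+1)^2\tilde D\}\le\exp(q\eta/2).$$

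Let $E$ be the event $\{\max_l\Lambda_l\le\exp\eta\}$. Markov's inequality gives $\Pr(E^c\mid B)\le L\exp(-q\eta/2)=\eta$.

Let $\mu$ be $\exp(-\eta)$ times the conditional law of the rows in $S$, restricted to $E$. Its mass $\mu(1)$ is less than one. Its marginal $\mu_l$ on column $l$ has density at most

$$\exp(-\eta)\Lambda_l\mathbb 1\{\Lambda_l\le\exp\eta\}\le1.$$

Writing $U_S$ for the uniform law on $[0,1]^S$, each $(U_S-\mu_l)/\{1-\mu(1)\}$ is therefore a probability measure. Let $\mu'$ be their product over the columns.

Under $\mu+\{1-\mu(1)\}\mu'$, every column has law exactly $U_S$. Adjoin the rows in $B$ independently, with their original conditional law. The resulting distribution satisfies Assumption 2 with $\mathcal H_0=S$, and its FDP is $T$. Hence

$$\alpha\ge\exp(-\eta)\,\mathbb E[T\mathbb 1_E\mid B]\ge\exp(-\eta)\{\mathbb E[T\mid B]-\eta\}.$$

Average over $B$, let $n\to\infty$, and then let $\eta\to0$. □

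## C Additional discussions about related work and scope

**Remark C.1.** The tools behind Theorem 1 are known. Simultaneous bounds obtained by testing every possible null set go back to Genovese and Wasserman [2004] and Goeman and Solari [2011]. Vovk and Wang [2024] used products of independent e-values for this purpose, and Katsevich and Ramdas [2020] used exponential martingales. Inequality (5) has the post hoc form of the e-closure principle [Xu et al., 2025]. The convexity step in Proposition 1 appears in Hoeffding [1963] and Janson [2004]. Randomized and fractional decisions based on e-values were studied by Xu and Ramdas [2023] and Ramdas [2026]. The contribution here is their use across dependent analyses, together with the matching bounds in Theorems 2–5.

**Remark C.2.** Proposition 3 is a duality of the kind used in transport with capacity constraints [Korman and McCann, 2015]. The function $\Psi$ in Section B.4 is a variant of the classical complex Riesz product. The parametrization in Section 5.2 and the normalization of $s_t$ come from higher criticism [Donoho and Jin, 2004].

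**Remark C.3.** Other ways to reduce the price of merging use more information than we allow. Guo and Shah [2025] subsample the raw data and obtain asymptotic guarantees. Lee and Ren [2024] resample from conditional null distributions. Our negative results for averaging concern fixed weights, so they do not cover the data-dependent weights of Li and Zhang [2023]. The general impossibility results cover every procedure that is valid under Assumption 2.

**Remark C.4.** The results have four limitations.

- Theorems 2 and 3 concern discoveries made with probability tending to one. The expected number of discoveries can be larger for procedures that occasionally accept a large FDP [Nie and Wu, 2023].
- Those two theorems give no convergence rates, and the offset $b$ makes the GM procedure unsuited to very short rejection lists.
- Theorem 3 uses non-monotone scores and needs exactly uniform null p-values.
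- Theorem 4(ii) tunes its score to the model, and we have not closed the factor $\log(2L)$ between parts (ii) and (iii). Neither issue affects Theorem 5.
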